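# Provable Marginals for Concave Models over Spanning Trees and Regular Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions over spanning trees and other matroid bases are tractable when their objective is modular. Once many overlapping diminishing-returns terms are added, variational methods can bound the log-partition function, but they give no guarantee on the marginals. We show that smooth concavity suffices for inference to arbitrary precision. Each of the $n$ elements carries a feature vector of squared norm at most $c/\log(2n)$, and the objective is a modular term plus a Gaussian-smoothed concave function of the summed features. For every regular matroid, and more generally every determinantal base measure, the basis-exchange walk then mixes in polynomial time. This yields fully polynomial approximation schemes for the partition function and all marginals, with no restriction on the number or the order of the terms. The underlying fact is geometric: the summed features of a determinantal random basis, plus standard Gaussian noise, have a log-concave density in every dimension. For this fact, the order $1/\log n$ is optimal.

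## 1 Introduction

Consider an operator who draws a random spanning tree of a network as its backbone. Links share conduits, power supplies and maintenance crews, and each shared resource contributes a concave function of its load to the utility of the tree. The operator wants to know how likely each link is to be used. Without the shared resources, a determinant answers the question. With them, each link interacts with many others, while the tree constraint couples links that share no resource at all.

Djolonga, Jegelka and Krause [1] introduced models of this kind and named the computation of marginals as their central problem. For facility location objectives they approximated $\log\mathcal Z$ within a factor $e/(e-1)$. Such a guarantee allows an exponential error in $\mathcal Z$, so it does not control probabilities. We ask when the two ingredients of their method, a concave objective and a determinantal family over the bases, make the model itself tractable. Our contributions are the following.

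- We give a fully polynomial randomized approximation scheme (FPRAS) for $\mathcal Z$ and all marginals of smooth concave models over regular matroids, uniform matroids and determinantal point processes (Theorem 2).
- We prove that linear statistics of determinantal distributions become log-concave after adding Gaussian noise of logarithmic variance, in any dimension (Theorem 1). The logarithm is necessary (Proposition 5).

**Related work.** The constrained Gibbs samplers of Li et al. [2] have mixing bounds that are exponential in the non-linearity of the objective. Anari et al. [3] sample from measures with log-concave generating polynomials, and Chen and Liu [4] treat the intersection of two such measures. Our objectives have arbitrarily many overlapping terms and are not assumed to have this structure.

Pairwise interactions have been studied mostly without constraints. The spectral condition of [5] bounds the norm of the interaction matrix, which in the worst case permits entries of order $1/n$. Boundedly many large negative eigenvalues are handled in [6, 7, 8]. Guo et al. [9] bound only the top eigenvalue of the entrywise hyperbolic tangent of the interactions. Applied directly to a negative semidefinite matrix, this permits entries of order $n^{-1/3}$. We permit order $1/\log n$ under hard constraints, where single-element updates are unavailable and the base covariance can be nearly singular in many directions.

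Our induction combines trickle-down arguments [10, 3, 7] with Gaussian mixture decompositions [11, 12]. It rests on an interacting version of Kirchhoff's formula for currents as averages over trees (see [13]), used in the manner of the cavity method. The step from covariance bounds to mixing is the local-to-global argument of [14, 12].

## 2 Background — determinantal distributions and log-concavity

Let $V=\{1,\dots,n\}$ and write $h(X)=\sum_{e\in X}h_e$. We denote by $\operatorname{Diag}(w)$ the diagonal matrix of a vector, by $\operatorname{diag}M$ the diagonal of a matrix, and by $\varphi_s$ the density of $N(0,sI)$.

**Determinantal distributions.** Let $U\in\mathbb R^{k\times n}$ have rank $k$ and columns $u_e$. A $k$-set $X$ is a *basis* if $\det U_X\ne0$. For $\theta\in\mathbb R^n$ put
$$\mathbb Q_\theta(X)\propto\det(U_X)^2e^{\theta(X)},\qquad \Lambda_\theta=\operatorname{Diag}(e^\theta).$$
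This distribution can be sampled exactly. Its marginals are the diagonal entries of $P_\theta$, the orthogonal projector onto the row space of $U\Lambda_\theta^{1/2}$ [13]. If $U$ is totally unimodular, $\det(U_X)^2$ is the indicator of the bases of a regular matroid. Spanning trees, 1-of-$K$ constraints and their direct sums arise in this way.

Conditioning on $g\in X$ corresponds to *contracting* $g$, that is, projecting all columns onto $u_g^\perp$. We keep zero columns in the ground set and read $0/0$ as $0$.

**Log-concavity.** Suppose a density is proportional to $e^{-W+\Phi}$, where $\nabla^2W\succ0$ and $\Phi$ is concave, possibly taking the value $-\infty$. The Brascamp–Lieb inequality [15] states that
$$\operatorname{Var}f\le\mathbb E\big[\nabla f^\top(\nabla^2W)^{-1}\nabla f\big].\tag{1}$$
If $\nabla^2W\succeq I/\gamma$, then [16]
$$\operatorname{Var}f\le\gamma\,\mathbb E|\nabla f|^2,\qquad \mathbb Ee^{f-\mathbb Ef}\le e^{\gamma\operatorname{Lip}(f)^2/2}.\tag{2}$$

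## 3 The problem and our approach

Let $A\in\mathbb R^{d\times n}$ have columns $a_e$ with $|a_e|^2\le\delta$. Let $\Phi:\mathbb R^d\to[-\infty,\infty)$ be concave and finite on some nonempty open set. We consider
$$\mathbb P(X)=\frac{\det(U_X)^2}{\mathcal Z}e^{F(X)},\qquad F(X)=h(X)+\Psi(A\mathbb 1_X),\qquad \Psi=\log(e^\Phi*\varphi_1).\tag{3}$$
The vector $h$ and the dimension $d$ are arbitrary. Three examples show the range of the model.

(i) *Overlapping groups.* Let $F(X)=\sum_j\psi_j(|X\cap B_j|)$, where $\psi_j=\log(e^{\phi_j}*\varphi_{\sigma^2})$ and each $\phi_j$ is concave and increasing. This is a sum of monotone $M^\natural$-concave functions, as in [1]. If every element lies in at most $p$ groups, then $\delta=p/\sigma^2$, whatever the number and sizes of the groups.

(ii) *Repulsive kernels.* Taking $\Phi(y)=-|y|^2/2$ gives, up to a constant, $F(X)=h(X)-\frac12\mathbb 1_X^\top K\mathbb 1_X$ for any $K\succeq0$, with $\delta=2\max_eK_{ee}$. For general $U$, (3) is then the squared amplitude of a real Slater–Jastrow wave function.

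(iii) *Noisy linear constraints.* If $e^\Phi$ is the indicator of a box, (3) conditions a random basis on any number of linear inequalities, each observed with Gaussian noise.

Every model (3) is a mixture, over $y\in\mathbb R^d$, of models whose interaction is $\varphi_1(y-A\mathbb 1_X)$. We control the derivatives of these simpler models by induction on the rank. Revealing random elements of the basis extends a bound to a slightly larger rank, with a worse constant. Adding a little noise then restores the constant. After $O(\log n)$ rounds, all ranks are covered.

## 4 Gaussian tilts of distributions over matroid bases

A *system* is a pair $(U,A)$ on $V$ with $|a_e|^2\le\delta$ for all $e$. For a noise level $s\in[\frac12,1]$ define
$$L(h,y)=\log\sum_X\det(U_X)^2e^{h(X)}\varphi_s(y-A\mathbb 1_X).$$
Expectations at $(h,y)$ refer to the distribution proportional to the summands. We write
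$$m=\nabla_hL,\qquad \Sigma=\nabla_h^2L,\qquad H=-\nabla_y^2L,\qquad \theta=h-A^\top\nabla_yL.$$
Thus $m$ and $\Sigma$ are the mean and covariance of $\mathbb 1_X$, and $\theta$ is the average field acting on the elements. Direct differentiation gives
$$\nabla_yL=(Am-y)/s,\qquad H=I/s-A\Sigma A^\top/s^2\preceq2I.\tag{4}$$
For a direction $\xi=(w,v)$ in $(h,y)$, the derivative $\partial_\xi$ of an expectation is the covariance with $(w+A^\top v/s)^\top\mathbb 1_X$.

The marginals do not satisfy a useful equation on their own, so we embed them in a matrix. For a basis $X$, let $(T_X)_{ef}$ be the coefficient of $u_e$ when $u_f$ is expanded in $X$, and zero if $e\notin X$. Put $R=\mathbb ET_X$. Then $\operatorname{diag}R=m$, $UR=U$, and the rows of $R$ lie in the row space of $U$. For trees, $R_{ef}$ is the expected signed use of $e$ by the path joining the ends of $f$.

Call a matrix $M$ *tangent* if $UM=0$ and its rows lie in the row space of $U$. Every $\partial_\xi R$ is tangent, and every tangent $M$ satisfies $MR=M$. For any field $\theta$ write $M^\theta=\Lambda_\theta^{-1/2}M\Lambda_\theta^{1/2}$. Then $M$ is tangent exactly when $M^\theta=(I-P_\theta)M^\theta P_\theta$. In that case Cauchy–Schwarz gives
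$$M_{ee}^2\le(P_\theta)_{ee}\sum_f(M^\theta_{ef})^2.\tag{5}$$
Changing $\theta$ to $\theta'$ changes the entries of $M^\theta$ by factors of at most $e^{\|\theta-\theta'\|_\infty}$.

Finally, define
$$\Gamma_{ef}=e^{-L}\sum_{|J|=k-1}\det(U_J,u_e)\det(U_J,u_f)\,e^{h(J)}\varphi_s(y-A\mathbb 1_J),\qquad S=\Lambda_\theta^{1/2}\Gamma\Lambda_\theta^{1/2}.$$
The matrix $\Gamma$ is positive semidefinite, and its rows lie in the row space of $U$. Hence $S=P_\theta SP_\theta$. We omit the argument $h$ when it is fixed.

**Proposition 1.** *For all $e,f\in V$,*
$$R_{ef}(y)=e^{h_e+L(y-a_e)-L(y)}\,\Gamma_{ef}(y-a_e).\tag{6}$$
*If $A=0$, then $R^\theta=S=P_\theta$ and $(\partial_\xi R)^\theta=(I-P_\theta)\operatorname{Diag}(w)P_\theta$.*

The interaction therefore enters only through a small shift of $y$, which differs from row to row. To measure the effect of these shifts, let $\|w\|_m^2=\sum_em_ew_e^2$ and
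$$\|\xi\|^2=\|w\|_m^2+v^\top Hv,\qquad \mathcal N(M)^2=\sum_eM_{ee}^2/m_e+\|M^\theta\|_F^2.$$

**Definition 1.** *A system is $C$-controlled at noise $s$ if the following hold at every $(h,y)$.*

*(a) $S\preceq CI$.*

*(b) $H\succ0$, and $\mathcal N(\partial_\xi R)\le C\|\xi\|$ for all $\xi$.*

*(c) $\|(0,A\operatorname{diag}M)\|\le C\|M^\theta\|_F$ for all tangent $M$.*

## 5 Inference by trading noise for rank

The induction has three parts. All proofs are in the appendix.

**Proposition 2.** *There are absolute constants $C_0$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, every system of rank at most $2000$ is $C_0$-controlled at noise $\frac12$.*

**Proposition 3.** *Let $k\ge2000$ and $\delta\log(2n)\le1/400$. If all systems of rank at most $k$ are $2$-controlled at noise $s$, then all systems of rank at most $1.001k$ are $10$-controlled at noise $s$.*

**Proposition 4.** *For all $C\ge2$ and $\tau>0$ there is an $\varepsilon>0$ with the following property. Let $\gamma\le\varepsilon/\log(2n)$, $\delta\le\varepsilon\gamma$ and $s+\gamma\le1$. A system that is $C$-controlled at noise $s$ is $2$-controlled at noise $s+\gamma$. At that noise level it also satisfies, for all $h,y$ and $\xi=(w,v)$,*
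$$\nabla^2L[\xi,\xi]\le(1+\tau)\|w\|_m^2.\tag{7}$$

Alternating the last two propositions gives our structural result.

**Theorem 1.** *For every $\tau>0$ there is a $c>0$ such that, if $\delta\le c/\log(2n)$, every system satisfies $H\succ0$ and (7) at noise $1$. In particular, if $X\sim\mathbb Q_h$ and $G\sim N(0,I_d)$ are independent, then $A\mathbb 1_X+G$ has a log-concave density.*

Because (7) holds for every $v$, it survives mixing over $y$ against any log-concave weight. It therefore controls the *basis-exchange walk* for (3). This walk removes a uniformly random element of $X$ and completes the remaining set to a basis, with probabilities proportional to $\mathbb P$.

**Theorem 2.** *There is an absolute $c>0$ such that every model (3) with $\delta\le c/\log(2n)$ has the following properties.*

*(i) The basis-exchange walk has spectral gap $\Omega(k^{-3/2})$. From an explicit starting distribution, it comes within total variation distance $\eta$ of $\mathbb P$ in $O(k^{3/2}(k^2+\log(1/\eta)))$ steps.*

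*(ii) Given $U$ and an evaluation oracle for $F$, there is an FPRAS for $\mathcal Z$ and for $\mathbb P(Y\subseteq X)$, for every $Y\subseteq V$.*

*(iii) Statement (ii) remains true under one additional constraint $|X\cap B|=r$. The running time then also depends polynomially on the logarithm of the ratio between the largest and smallest nonzero weights.*

Uniform matroids are the case $U=[I\mid I]$ of (iii), with $B$ the first block and zero features on the second. The logarithm in Theorem 1 is already needed for this matrix.

**Proposition 5.** *Let $U=[I_k\mid I_k]$ with $k\ge2$, and let $d=1$. Put $a_e=\sqrt\delta\le1$ on the first block and $a_e=0$ on the second. If $A\mathbb 1_X+G$ is log-concave for $X\sim\mathbb Q_0$, then $\delta\le4\pi^2/\log k$.*

## 6 Conclusion

We showed that smooth concave objectives of arbitrary order admit inference to any precision over spanning trees and all other determinantal base measures. The result does not cover the non-smooth facility location objectives of [1]. The proof uses a linear representation, so arbitrary matroids remain open, as do direct sums of many uniform matroids of higher rank.

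## A Proofs

*Proof of Proposition 1.* If $X=J\cup\{e\}$ is a basis, Cramer's rule gives
$$\det(U_X)^2(T_X)_{ef}=\det(U_J,u_e)\det(U_J,u_f).$$
The right side vanishes for all other $J$. Summing with the weights proves (6).

If $A=0$, then $\theta=h$ and (6) reads $R=\Lambda_h\Gamma$, so $R^\theta=S$. From $UR=U$ we get $P_\theta R^\theta=P_\theta$, and thus $S=P_\theta S=P_\theta$. Differentiating $R=\Lambda_h\Gamma$ gives
$$(\partial_\xi R)^\theta=\operatorname{Diag}(w)P_\theta+\Lambda_\theta^{1/2}(\partial_\xi\Gamma)\Lambda_\theta^{1/2}.$$
Left multiplication by $I-P_\theta$ fixes the left side and removes the last term. ∎

We will also use (6) in the form
$$R^\theta_{ef}=q_e\big(\Lambda_\theta^{1/2}\Gamma(y-a_e)\Lambda_\theta^{1/2}\big)_{ef},\qquad\log q_e=L(y-a_e)-L(y)+a_e^\top\nabla_yL(y).\tag{8}$$

**Lemma 1.** *Let $\delta\le1/20$. If $\|H\|\le8$ and $S\preceq10I$ for all $y$, then $\sum_f(R^\theta_{ef})^2\le20m_e$.*

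*Proof.* We have $q_e\le e^{4\delta}$ and $\|\theta(y-a_e)-\theta(y)\|_\infty\le8\delta$. So the matrix $S^\circ$ in parentheses in (8) satisfies $0\preceq S^\circ\preceq10e^{8\delta}I$. The sum equals $q_e^2((S^\circ)^2)_{ee}$. As $q_eS^\circ_{ee}=m_e$, this is at most $10e^{12\delta}m_e$. ∎

*Proof of Proposition 2.* Up to a common constant, the weight $e^{h(X)}\varphi_s(y-A\mathbb 1_X)$ equals
$$e^{\theta(X)}\exp\big(-|A(\mathbb 1_X-m)|^2/2s\big).$$
For $|X|\le k$ we have $|A(\mathbb 1_X-m)|\le2k\sqrt\delta$. For small $\delta_0$, the last factor therefore lies in $[\frac12,1]$, and $H\succeq I/2$. Comparing with the case $A=0$ gives $S\preceq2P_\theta$, which is (a). It also shows that the law of $X$ is at most $2\mathbb Q_\theta$.

For a vector $b$, Cramer's rule and Proposition 1 give $\mathbb E_{\mathbb Q_\theta}(T_X^\theta b)_e^2\le b^\top P_\theta b$. Since $T_X$ has $k$ nonzero rows, $\mathbb E\langle Y,T_X^\theta\rangle^2\le2k\|Y\|_F^2$ for every matrix $Y$. With $f=(w+A^\top v/s)^\top\mathbb 1_X$, Cauchy–Schwarz yields
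$$\|(\partial_\xi R)^\theta\|_F^2\le2k\operatorname{Var}f,\qquad\sum_e(\partial_\xi m_e)^2/m_e\le k\operatorname{Var}f.$$
Now $\operatorname{Var}f\le2k\|w\|_m^2+32k^2\delta|v|^2$ gives (b). By (5), $|A\operatorname{diag}M|\le\sqrt{\delta k}\,\|M^\theta\|_F$, which gives (c). ∎

*Proof of Proposition 3.* We use induction on the rank $j\in(k,1.001k]$, so all systems of smaller rank are $10$-controlled. Fix $(h,y)$. We make two temporary assumptions, which Step 4 removes:

(A1) $A\Sigma A^\top\preceq2I$ at all points;

(A2) condition (b) holds at $(h,y)$ with constant $10$.

**Step 1: revealing elements.** Draw $X$ and reveal $r=j-k$ of its elements in uniformly random order. Whenever an element $g$ is revealed, contract it and subtract $a_g$ from $y$. A subscript $t$ marks the resulting system after $t$ steps. The next element is $g$ with probability $m_{t,g}/(j-t)$.

Contracting $g\in X$ sets row $g$ of $T_X$ to zero and leaves the other rows unchanged. In $\Gamma$, it retains the terms with $g\in J$. Therefore, with $\pi_t=j/(j-t)\le2$, the processes $\pi_tm_t$, $\pi_tR_t$ and $\pi_t\Gamma_t$ are martingales.

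Moreover, $\theta_0-\theta_t$ is the conditional expectation of $A^\top A(\mathbb 1_X-m)/s$. Assumption (A1) applies to all exponential tilts, so $\log\mathbb Ee^{b^\top A(\mathbb 1_X-m)}\le|b|^2$. Let $\chi_t=e^{\|\theta_t-\theta_0\|_\infty}$ and $\lambda=10\log(2n)$. Then $\chi_t^\lambda$ is a submartingale with
$$\mathbb E\chi_t^\lambda\le2ne^{4\lambda^2\delta}\le(2n)^2.$$
The inequalities of Jensen and Doob give
$$\mathbb E\chi_t^2\le2,\qquad\Pr\big(\max_t\chi_t>2\big)\le1/n.\tag{9}$$
It follows that $S_0\preceq2\pi_r(\mathbb E\chi_r)I\preceq8I$, which is (a). This used only (A1), so it holds at every point. By (A1) and (4), also $\|H_0\|\le8$. Lemma 1 thus applies at all times $t\ge0$.

**Step 2: condition (b).** The law of total variance and (4) give
$$v^\top H_tv=\mathbb E_t[v^\top H_{t+1}v]-\frac1{j-t}\sum_g\frac{(\partial_{(0,v)}m_{t,g})^2}{m_{t,g}}.$$
The sum is at most $100\,v^\top H_tv$, and $(1+100/k)^r\le2$. Hence
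$$H_0\preceq\mathbb EH_t\preceq2H_0,\qquad\mathbb E\|\xi\|_t^2\le2\|\xi\|_0^2.\tag{10}$$

Let $R_t^{(g)}$ be the matrix obtained by contracting $g$ at time $t$. We have $(j-t-1)R_t=\sum_gm_{t,g}R_t^{(g)}$. Differentiating and iterating,
$$\partial_\xi R_0=\pi_r\mathbb E\,\partial_\xi R_r+\sum_{t<r}\frac{\pi_t}{j-t-1}\mathbb EY_t,\qquad Y_t=\sum_g(\partial_\xi m_{t,g})R_t^{(g)}.$$
Put $\alpha_g=\partial_\xi m_{t,g}/m_{t,g}$. Since $\sum_gm_{t,g}\alpha_g=0$,
$$Y_t=\partial_{(\alpha,0)}R_t-\operatorname{Diag}(\alpha)R_t.$$
Condition (b) gives $\|\alpha\|_{m_t}\le10\|\xi\|_t$. Using (b) again together with Lemma 1,
$$\mathcal N_t(Y_t)\le(10+\sqrt{21})\|\alpha\|_{m_t}\le150\|\xi\|_t.$$

For a matrix $Y$ determined at time $t$, Cauchy–Schwarz, (9) and $\mathbb Em_t\le m_0$ imply $\mathcal N_0(\mathbb EY)^2\le2\,\mathbb E\mathcal N_t(Y)^2$. Combining this with (10),
$$\mathcal N_0(\partial_\xi R_0)\le(8+600r/k)\|\xi\|_0\le9\|\xi\|_0.\tag{11}$$

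**Step 3: condition (c).** Let $M_0$ be tangent with $\|M_0^{\theta_0}\|_F=1$. When $g$ is revealed, set
$$M_{t+1}=M_t-\Delta_t,\qquad\Delta_t=M_t\mathbb 1_g\mathbb 1_g^\top R_t/m_{t,g}.$$
This preserves tangency and makes column $g$ zero, so $M_{t+1}$ is tangent for the contracted system. As $\mathbb E_t\Delta_t=M_tR_t/(j-t)=M_t/(j-t)$, the process $\widehat M_t=\pi_tM_t$ is a martingale. Stop it as soon as $\chi_t>2$. Before that time, Lemma 1 gives
$$\mathbb E_t\|\pi_{t+1}\Delta_t^{\theta_0}\|_F^2\le\frac{80}{k}\pi_{t+1}^2\|M_t^{\theta_0}\|_F^2\le\frac{100}k\|\widehat M_t^{\theta_0}\|_F^2.$$
Since $\Delta_t$ has rank at most one, $|A\operatorname{diag}\Delta_t|\le\sqrt\delta\,\|\Delta_t^{\theta_0}\|_F$. Write $v=A\operatorname{diag}M_0$. By orthogonality of the increments, the stopped process satisfies
$$\mathbb E\|\widehat M_r^{\theta_0}\|_F^2\le2,\qquad\mathbb E|v-A\operatorname{diag}\widehat M_r|^2\le\delta.$$
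On the event $\max_t\chi_t\le2$, condition (c) at rank $k$ and $H_r\preceq2I$ give
$$v^\top H_rv\le32\|\widehat M_r^{\theta_0}\|_F^2+4|v-A\operatorname{diag}\widehat M_r|^2.$$
Otherwise we use $v^\top H_rv\le2|v|^2\le2\delta n$. By (9) and (10), $v^\top H_0v\le64+6\delta\le100$.

**Step 4: removing the assumptions.** Replace $A$ by $\beta A$ for $\beta\in[0,1]$, and let $\kappa(\beta)$ be the supremum of $\|\operatorname{Cov}(\beta A\mathbb 1_X)\|$ over all $(h,y)$. The linear terms can be absorbed into $h$, after which a small change in $\beta$ changes all probabilities by factors uniformly close to one. So $\kappa$ is continuous, and $\kappa(0)=0$.

Suppose $\kappa\le2$ on $[0,\beta_0]$. Fix $(h,y)$, and consider the set of $\beta\le\beta_0$ for which (b) holds at this point with constant $9$.

- It contains $0$, by Proposition 1 and (5).
- It is relatively open. The kernel of $\|\cdot\|$ consists of directions supported on zero columns, along which $R$ is constant. So (A2) holds nearby by continuity, and (11) applies.
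- It is closed. On this set $H_0\succeq\frac12\mathbb EH_r$ by (10), and the right side is continuous and positive definite for all $\beta$.

The set is therefore all of $[0,\beta_0]$. Thus $H\succ0$ everywhere, and (4) gives $\kappa\le1$ on $[0,\beta_0]$. By continuity, $\kappa$ never reaches $2$. We may take $\beta_0=1$, which establishes (A1) and (A2). ∎

*Proof of Proposition 4.* Primes mark quantities at noise $s$, evaluated at $(h,z)$. Unprimed quantities are at noise $s+\gamma$, evaluated at $(h,y)$. The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$ and depend only on $C$.

**Step 1: the mixture.** We have $e^L=e^{L'}*\varphi_\gamma$. In this proof, $\mathbb E$ averages $z$ over the density $\nu_y(z)\propto e^{L'(z)}\varphi_\gamma(y-z)$. As $H'\succ0$, the bounds (2) apply to $\nu_y$. Each of $m,R,\Gamma,\theta,\nabla L$ is the average of its primed version. Also
$$H=\mathbb EH'-\operatorname{Cov}(\nabla_zL')\succeq\mathbb EH'-\gamma\,\mathbb E[H'^2]\succeq(1-2\gamma)\mathbb EH'.$$
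Hence $H\succ0$ and $\mathbb E\|\xi\|_z^2\le2\|\xi\|^2$, where $\|\cdot\|_z$ is the primed norm. Condition (b) gives
$$|\nabla^2L'[\zeta,(0,v)]|\le(C+1)\|\zeta\|_z\|(0,v)\|_z.\tag{12}$$
Together with (2) and $H'\preceq2I$, this implies $\operatorname{Var}(\partial_\xi L')=O(\gamma)\|\xi\|^2$.

For $|b|\le\sqrt\delta$, let $\rho_b=\nu_{y+b}/\nu_y$, which is proportional to $e^{b^\top z/\gamma}$. By (2), $1\le\mathbb E\rho_b^p\le e^{p^2\varepsilon/2}$ for $p\ge1$, so $\mathbb E(\rho_b-1)^4=o(1)$.

Let $\chi(z)=e^{\|\theta'(z)-\theta\|_\infty}$. The coordinates of $\theta'$ are $2\sqrt\delta$-Lipschitz, so $\mathbb E\chi^{1/\gamma}\le2ne^{2\delta/\gamma}$ and $\mathbb E\chi^4=1+o(1)$. Consequently
$$\mathbb E[(\rho_b-1)^2\chi^2]=o(1),\qquad\mathbb E[\rho_b^2\chi^2]=O(1).\tag{13}$$

**Step 2: shifts are negligible.** Let $g_i(h,z)$ be finitely many smooth functions that, along with their derivatives, grow at most polynomially in $z$. Let $\bar g_i(h,y)=\mathbb Eg_i$. Suppose that at our fixed $h$,
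$$\sum_i(\partial_\zeta g_i)^2\le O(1)\chi^2\|\zeta\|_z^2\quad\text{for all }z,\zeta.\tag{14}$$
We claim that for any shifts $b_i$ with $|b_i|\le\sqrt\delta$,
$$\sum_i\big(\partial_\xi\bar g_i(y+b_i)-\partial_\xi\bar g_i(y)\big)^2=o(1)\|\xi\|^2.\tag{15}$$

Write $\rho_i=\rho_{b_i}$ and $\tilde g_i=g_i-\mathbb E[\rho_ig_i]$. Differentiating the convolution gives
$$\partial_\xi\bar g_i(y+b_i)=\mathbb E[\rho_i\partial_\xi g_i]+\operatorname{Cov}(\rho_i\tilde g_i,\partial_\xi L').$$
For the first terms, Cauchy–Schwarz, (13) and (14) yield
$$\sum_i\big(\mathbb E[(\rho_i-1)\partial_\xi g_i]\big)^2\le o(1)\,\mathbb E\Big[\chi^{-2}\sum_i(\partial_\xi g_i)^2\Big]=o(1)\|\xi\|^2.$$

For the covariance terms, fix a unit vector $(c_i)$ and define, for integers $p\ge0$,
$$E_p=\mathbb E\Big|\sum_ic_i\rho_i\tilde g_i\,(b_i/\gamma)^{\otimes p}\Big|^2.$$
The tensor inside has mean zero, and $\nabla\rho_i=\rho_ib_i/\gamma$. By (14), the matrix with columns $\nabla_zg_i$ has operator norm $O(\chi)$. Applying (2) to each coordinate of the tensor and using (13),
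$$E_p\le O(\gamma)(\delta/\gamma^2)^p+2\gamma E_{p+1}.$$
For a fixed instance, $E_p$ is at most a constant times $(\delta/\gamma^2)^p$. Since $2\delta/\gamma\le\frac12$, we have $(2\gamma)^pE_p\to0$, and iteration gives $E_0=O(\gamma)$. By duality,
$$\sum_i\operatorname{Cov}(\rho_i\tilde g_i,\partial_\xi L')^2\le O(\gamma)\operatorname{Var}(\partial_\xi L')=O(\gamma^2)\|\xi\|^2.$$
The same bound holds when all shifts are zero. This proves (15).

**Step 3: condition (a).** In (8) we now have $q_e=1+o(1)$ and $\Gamma(y-a_e)=\mathbb E[\rho_{-a_e}\Gamma']$. So for any vector $x$,
$$\big((R^\theta-S)x\big)_e=\mathbb E\big[(q_e\rho_{-a_e}-1)\,(\Lambda_\theta^{1/2}\Gamma'\Lambda_\theta^{1/2}x)_e\big].$$
The matrix on the right has norm at most $C\chi$. Cauchy–Schwarz and (13) give $\|R^\theta-S\|=o(1)$. Multiplying on the left by $P_\theta$ gives $\|P_\theta-S\|=o(1)$, which proves (a). Since $S=P_\theta SP_\theta$, we obtain, in the semidefinite order and at every point,
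$$\Gamma=(1\pm o(1))\,U^\top(U\Lambda_\theta U^\top)^{-1}U.\tag{16}$$

Define $\vartheta_e=h_e+L(y)-L(y+a_e)$ and $P=P_\vartheta$. Both $\vartheta$ and $\theta(y-a_e)$ are within $2\delta$ of $\theta$ in the maximum norm. Using (16) at $y$, and then at $y-a_e$ in (8), we find
$$\widetilde S:=\Lambda_\vartheta^{1/2}\Gamma\Lambda_\vartheta^{1/2}=(1\pm o(1))P,\qquad m_e=(1+o(1))P_{ee}.\tag{17}$$

**Step 4: the derivative of $R$.** Fix $\xi=(w,v)$, and put
$$M=(\partial_\xi R)^\vartheta,\qquad u=\partial_\xi\nabla_yL,\qquad\omega=w-A^\top u.$$
For $x\in\mathbb R^n$ let $D(x)=(I-P)\operatorname{Diag}(x)P$. For every tangent $N$,
$$\langle D(x),N^\vartheta\rangle=x^\top\operatorname{diag}N,\qquad\|D(x)\|_F^2=\tfrac12\sum_{e,f}P_{ef}^2(x_e-x_f)^2.\tag{18}$$
We will show that
$$\|M-D(\omega)\|_F\le o(1)(\|\xi\|+\|M\|_F).\tag{19}$$

Identity (6) says that $R_{ef}(y+a_e)=e^{\vartheta_e}\Gamma_{ef}(y)$. Let $\widetilde M$ have entries $(\partial_\xi R(y+a_e))^\vartheta_{ef}$, and let $\bar\omega=\partial_\xi\vartheta$. Differentiate the identity and multiply by $I-P$, which removes the term containing $\partial_\xi\Gamma$. This leaves
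$$(I-P)\widetilde M=D(\bar\omega)\widetilde S.\tag{20}$$

We apply Step 2 twice, with $\vartheta$ and $P$ held fixed. First take $g_{ef}=(R')^\vartheta_{ef}$ and $b_{ef}=a_e$. Condition (b) gives (14), so $\|\widetilde M-M\|_F=o(1)\|\xi\|$.

Next take $g_{ef}=P_{ef}(a_e-a_f)^\top\nabla_zL'/\sqrt2$. By (18), the square root of the sum in (14) equals
$$\sup\big\{\nabla^2L'[\zeta,(0,A\operatorname{diag}N)]:N\text{ tangent},\ \|N^\vartheta\|_F\le1\big\}.$$
This is $O(\chi)\|\zeta\|_z$ by (12) and condition (c), so (14) holds. Furthermore,
$$(\omega-\bar\omega)_e-(\omega-\bar\omega)_f=\int_0^1(a_e-a_f)^\top\big(u(y+ta_e+(1-t)a_f)-u(y)\big)\,dt.$$
Apply (15) for each $t$ with shifts $ta_e+(1-t)a_f$. By (18), $\|D(\omega)-D(\bar\omega)\|_F=o(1)\|\xi\|$.

Substituting both estimates and (17) into (20), and using $(I-P)M=M$, gives $\|M-D(\omega)\|_F\le o(1)(\|\xi\|+\|D(\omega)\|_F)$. The triangle inequality turns this into (19).

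**Step 5: conclusion.** Let
$$\mathcal E=w^\top\partial_\xi m-v^\top u=w^\top\Sigma w+v^\top Hv,$$
where the mixed derivatives cancel. By (4), $A\partial_\xi m=v+(s+\gamma)u$. Hence (18) gives
$$\langle D(\omega),M\rangle=\omega^\top\partial_\xi m=\mathcal E-(s+\gamma)|u|^2\le\mathcal E.$$
Combining this with (19) and $\|\xi\|^2\le\|w\|_m^2+\mathcal E$,
$$\|M\|_F^2\le(1+o(1))\mathcal E+o(1)\|w\|_m^2.\tag{21}$$
By (5) and (17),
$$\sum_e(\partial_\xi m_e)^2/m_e\le(1+o(1))\|M\|_F^2.\tag{22}$$
Therefore
$$\nabla^2L[\xi,\xi]=2w^\top\partial_\xi m-\mathcal E\le(2+o(1))\|w\|_m\|M\|_F-\mathcal E\le(1+o(1))\|w\|_m^2,$$
which is (7).

Taking $v=0$ shows that $w^\top\Sigma w\le(1+o(1))\|w\|_m^2$. So $\mathcal E\le(1+o(1))\|\xi\|^2$ for every $\xi$. By (21) and (19), both $\|M\|_F$ and $\|D(\omega)\|_F$ are at most $(1+o(1))\|\xi\|$. With (22), this proves (b) with constant $\sqrt2+o(1)$.

For (c), let $N$ be tangent and take $\xi=(0,v)$ with $v=A\operatorname{diag}N$. Then $\omega=A^\top Hv$, and
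$$\|\xi\|^2=\omega^\top\operatorname{diag}N=\langle D(\omega),N^\vartheta\rangle\le(1+o(1))\|\xi\|\,\|N^\theta\|_F.\qquad∎$$

*Proof of Theorem 1.* Take $\varepsilon$ from Proposition 4 with $C=\max(C_0,10)$, and decrease it if necessary. Let $N=\lceil\log(2n)/\varepsilon\rceil$ and $\gamma=1/(2N)$. For small $c$, the assumption on $\delta$ implies $\delta\le\varepsilon\gamma$ and the hypotheses of Propositions 2 and 3.

By Propositions 2 and 4, all systems of rank at most $2000$ are $2$-controlled at noise $\frac12+\gamma$. Each application of Proposition 3 followed by Proposition 4 adds $\gamma$ to the noise and multiplies the integer rank bound by at least $1.0005$. For small $\varepsilon$, all ranks up to $n$ are covered after $N-1$ such rounds. The noise is then $1$, and the last round gives (7). Finally, the density of $A\mathbb 1_X+G$ is proportional to $e^{L(h,\cdot)}$, and $H\succ0$. ∎

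*Proof of Theorem 2.* Apply Theorem 1 with $\tau=\frac12$. The model (3) is the mixture of the distributions at $(h,y)$, where $y$ has density proportional to $e^{L+\Phi}$. Put $b=\nabla_y(w^\top m)$. The law of total variance, (1) and (7) give
$$\operatorname{Var}_{\mathbb P}w(X)\le\mathbb E_y\big[w^\top\Sigma w+b^\top H^{-1}b\big]=\mathbb E_y\max_v\nabla^2L[(w,v),(w,v)]\le\tfrac32\sum_e\mathbb P(e\in X)w_e^2.$$
By duality, every function $f$ satisfies
$$\sum_e\frac{\operatorname{Cov}(\mathbb 1_{e\in X},f)^2}{\mathbb P(e\in X)}\le\tfrac32\operatorname{Var}f.$$

The class (3) is closed under contraction. So revealing one uniformly random element out of $j$ remaining ones keeps, in expectation, at least a fraction $1-\frac3{2j}$ of the variance of $f$. The variance left after $k-1$ revelations is the Dirichlet form of the walk. Its spectral gap is therefore at least
$$\prod_{j=2}^k\Big(1-\frac3{2j}\Big)=\Omega(k^{-3/2}).$$

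Start the walk from $\mathbb Q_\theta$ with $\theta_e=F(\{e\})-F(\emptyset)$. Since $-I\preceq\nabla^2\Psi\preceq0$, the function $F(X)-\theta(X)$ varies by at most $k^2\delta$ over the bases. Hence $\mathbb Q_\theta\le e^{k^2\delta}\mathbb P$. The walk is reversible and positive semidefinite, so (i) follows.

For (ii) we use self-reduction [17]. By sampling, find an element with marginal at least $1/(2n)$, estimate that marginal to small relative error, contract the element and repeat. The product of the estimates approximates the probability of the final basis. Its weight is known, so this determines $\mathcal Z$. The probability $\mathbb P(Y\subseteq X)$ is zero for dependent $Y$, and otherwise is a ratio of two such partition functions.

For (iii), let $N=|X\cap B|$. Its possible values form an interval, whose endpoints the greedy algorithm finds, so we may assume that $r$ is feasible. Add $t\mathbb 1_B$ to $h$. The probabilities $\Pr(N\le r)$ and $\Pr(N\ge r)$ are $k$-Lipschitz in $t$ and sum to at least one. They tend to one as $t\to-\infty$ and $t\to\infty$, respectively. Sampling over a grid of polynomial size therefore finds a $t$ at which both are at least $\frac13$.

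If $\Pr(N=r)<\frac16$ at this $t$, the indicator of $N<r$ has variance at least $\frac5{36}$. Its Dirichlet form is at most $\Pr(N=r)$, because one step changes $N$ by at most one. In either case $\Pr(N=r)=\Omega(k^{-3/2})$, so this probability can be estimated by sampling. The constrained partition function is $e^{-tr}\mathcal Z_t\Pr(N=r)$, where $\mathcal Z_t$ is the tilted partition function. Marginals follow as in (ii). ∎

*Proof of Proposition 5.* Here $A\mathbb 1_X$ is $\sqrt\delta$ times a $\operatorname{Bin}(k,\frac12)$ variable, whose point masses are at most $k^{-1/2}$. The density $p$ of $A\mathbb 1_X+G$ is therefore at most $2/\sqrt{k\delta}$. If $p$ is log-concave, it is unimodal, and integration by parts gives $|\hat p(t)|\le2\max p/|t|$. At $t=2\pi/\sqrt\delta$, the characteristic function equals $e^{-2\pi^2/\delta}$. Thus $e^{-2\pi^2/\delta}\le k^{-1/2}$. ∎
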